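\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}

\allowdisplaybreaks

\begin{document}
\title{The Capacity-Memory Region of Three-Receiver\\
Erasure Broadcast Channels with Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an erasure broadcast channel whose receivers have caches and make
arbitrary demands from a library of $D$ equal-rate messages. For three
receivers, with any erasure probabilities below one and any cache sizes, we
give a small linear program whose value is within a factor $D/(D-2)$ of the
largest reliable rate. No restriction is placed on the caching or delivery
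maps, so this determines the capacity-memory region in the limit of a large
library. Under uncoded placement we determine the three-receiver region
exactly for every $D\ge 3$. Uncoded placement attains the whole limiting
region if and only if two of the erasure probabilities are equal or the three
form an arithmetic progression. In the same limit, every cache budget has an
optimal assignment in which weaker receivers get at least as much memory as
stronger ones. The converse extends to any number of receivers. It is
asymptotically tight when every receiver is close to its single-receiver
limit, provided there are at most five receivers or at most two distinct
erasure probabilities.
\end{abstract}


\section{Introduction}

A server holds a library of messages and reaches its receivers over a link
that drops packets, more often for some receivers than for others. Each
receiver has a cache, which the server fills before anyone has made a request.
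Later each receiver asks for one message, and a single broadcast must satisfy
all of them. The \emph{capacity-memory region} lists the message rates and
cache sizes for which this can be done reliably.

Timo and Wigger~\cite{TW} posed the problem of finding this region, as a noisy
version of the coded caching problem of Maddah-Ali and Niesen~\cite{MAN}. They
solved it when all receivers ask for the same message. For arbitrary demands
they proposed giving more memory to weak receivers and, building on Tuncel's
work~\cite{Tuncel}, \emph{piggybacking} data for strong receivers on the
packets of weak ones. Their scheme was improved in~\cite{SWT,AG,SWY}, and
converse bounds for degraded broadcast channels were given in~\cite{SWT,SWY}.
For three or more receivers these bounds were shown to meet at the two ends of
the memory range: when only the weakest receiver has a cache and it is small,
and when a large cache budget is assigned in a particular way~\cite{SWY}. To
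our knowledge, the three-receiver region has remained open in between, even
for large libraries and even under uncoded placement.

More is known when the links are noiseless. Yu, Maddah-Ali and
Avestimehr~\cite{YMA} proved that uncoded placement is optimal for large
libraries and at most five equal caches. Cao \emph{et al.}~\cite{Cao} solved
the two-receiver problem with unequal caches. Ibrahim, Zewail and Yener solved
the three-receiver problem under uncoded placement~\cite{IZY}, and improved on
it with coded placements whose gain vanishes as the library
grows~\cite{IZY2}.

This paper settles the three-receiver erasure problem for large libraries. We
assume $D$ messages of equal rate, arbitrary demands, and erasure
probabilities below one. For three receivers we show that
\begin{itemize}
\item one polyhedron describes the capacity-memory region, at all cache sizes,
to within a factor $D/(D-2)$ in rate (Theorem~\ref{thm:main});
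\item a second polyhedron describes the region under uncoded placement exactly
for every $D\ge3$, and the two polyhedra differ unless two erasure
probabilities coincide or the three are equally spaced
(Theorem~\ref{thm:uncoded}); and
\item the rule of~\cite{TW} that weaker receivers should get the larger caches
loses nothing in the large-library limit, whatever the budget
(Theorem~\ref{thm:assign}).
\end{itemize}
The large-library schemes of~\cite{TW,SWT,AG,SWY} use uncoded placement. For
almost every channel, therefore, none of them attains the whole region.
Theorem~\ref{thm:many} gives a partial extension to more receivers.

The idea behind the region is the following. A receiver has two ways to cope
with a signal that it neither wants nor knows: it can decode the signal, or it
can skip the packets that carry it. Suppose receiver~$j$ decodes such
interference at rate $\nu_j$ and skips a fraction $\tau_j$ of the packets.
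This lets the server send data unknown to~$j$ at rate $\nu_j+\tau_jc$ to a
receiver of capacity $c$. Each receiver is thus described by a line. The lines
put capacities on the arcs of a directed graph on the receivers, and our code
packs cycles into this graph. Cycles of length two are uncoded sub-messages,
and longer cycles are parity checks spread over the caches. In the converse
the same lines appear as tangents to concave entropy curves, and each ordering
of the receivers gives a cut that every code must respect.

We do not determine the region exactly for finite $D$ with coded placement, or
at all cache sizes for more than three receivers.


\section{Problem Definition}

\subsection{Messages, demands and caches}

There are $K\ge2$ receivers and $D\ge K$ independent messages
$W_1,\ldots,W_D$, each a uniform string of $nR$ bits.\footnote{We ignore the
rounding of lengths to integers. It affects $O(1)$ bits, which can be
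delivered at negligible cost.} Before the demands are known, receiver~$k$
stores $Z_k=g_k(W_1,\ldots,W_D)$, where $g_k$ is any function with at most
$2^{nM_k}$ values. The placement is \emph{uncoded} if every $Z_k$ consists of
the library bits in a fixed set of positions. Every demand
$\bd=(d_1,\ldots,d_K)\in\{1,\ldots,D\}^K$ is feasible.

\subsection{Channel model and delivery phase}

Given $\bd$, the server maps the library to $n$ packets
$X_{\bd,1},\ldots,X_{\bd,n}$ of $F\ge1$ bits each. Receiver~$k$ loses each
packet with probability $\delta_k$, independently over time and of the
library, and it knows which packets it has lost. There is no feedback. We
assume $1>\delta_1\ge\cdots\ge\delta_K\ge0$ and write
\begin{equation*}
c_k:=F(1-\delta_k),\qquad\text{so that}\qquad 0<c_1\le\cdots\le c_K\le F.
\end{equation*}
Receiver~$k$ estimates $W_{d_k}$ from $\bd$, $Z_k$ and its channel outputs.

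\subsection{Achievable rate-memory tuples}

Let $\bM=(M_1,\ldots,M_K)$. The tuple $(R,\bM)$ is \emph{achievable} if, for
every $\epsilon>0$, some code of length $n\ge1/\epsilon$ has probability at
most $\epsilon$ that any receiver errs under any demand.

\begin{definition}
The capacity-memory region $\set{C}$ consists of all limits of achievable
tuples. The region $\set{C}_{\mathrm{u}}$ is defined in the same way using
only uncoded placements.
\end{definition}

\subsection{Notation}

We use $\bmm=(m_1,\ldots,m_K)$ for cache sizes \emph{per message}. Given
$(R,\bmm)$ and a set $A$ of receivers, put
\begin{equation*}
r_A:=\Big(R-\sum_{k\in A}m_k\Big)^{+},\qquad
s_k:=c_k-r_k,\qquad
e:=\sum_{k=1}^K r_k-R,
\end{equation*}
where $r_k$, $r_{jk}$ and so on stand for $r_{\{k\}}$ and $r_{\{j,k\}}$. Thus
$r_k$ is the rate that receiver~$k$ lacks, $s_k$ is its spare capacity, and
$e$ measures how far the missing parts are forced to overlap.

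A \emph{line} will always mean a function $\ell_j(c)=\nu_j+\tau_jc$ with
$\nu_j\ge0$ and $\tau_j\ge0$. Strings of different lengths are XORed after
padding the shorter one with trailing zeros.


\section{A Motivating Example}\label{sec:example}

Take $K=3$, $F=120$ and $(\delta_1,\delta_2,\delta_3)=(4/5,2/5,1/5)$, so that
$(c_1,c_2,c_3)=(24,72,96)$. Let $\bM=D\cdot(116,75,52)$. We describe a code of
rate $R=137$.

\textit{Caching phase:}
Split $W_d$ into the sub-messages
\begin{equation*}
W_d^{[12]},\ W_d^{[23]},\ W_d^{[13]},\ W_d^{[2]},\ W_d^{[3]},\ a_d,\ b_d
\qquad\text{of rates}\qquad 9,\ 10,\ 11,\ 42,\ 63,\ 1,\ 1 .
\end{equation*}
Each of the first five is stored by the receivers \emph{not} listed in its
superscript. In addition, receivers $1$, $2$ and $3$ store $a_d$, $b_d$ and
$a_d\oplus b_d$ respectively.

\textit{Delivery phase:}
Form the strings
\begin{align*}
V_0&=W_{d_2}^{[2]}\oplus W_{d_3}^{[3]}, &
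V_1&=W_{d_2}^{[12]}\oplus\big(W_{d_3}^{[13]},b_{d_3}\big),\\
V_2&=\big(W_{d_1}^{[12]},a_{d_1}\oplus b_{d_1}\big)\oplus W_{d_3}^{[23]}, &
V_3&=W_{d_1}^{[13]}\oplus\big(W_{d_2}^{[23]},a_{d_2}\big).
\end{align*}
Receiver~$k$ can complete its message from the three strings other than $V_k$.
Every packet is a random linear combination of the bits of $V_0$, $V_2$ and
$V_3$. The first eighth of the packets also involve $V_1$.

\textit{Achievable rate:}
Receiver~1 skips the first eighth. It collects rate $21$ and has unknowns of
rate $10+11$. Receivers~2 and~3 decode all four strings. Their unknowns have
rates $42+9+10+11=72$ and $63+12+10+11=96$, and their unknowns in $V_1$ have
rates $9=72/8$ and $12=96/8$. Proposition~\ref{prop:streams} below shows that
these counts suffice.

\textit{Discussion:}
Theorem~\ref{thm:main} shows that $137$ is optimal as $D\to\infty$.
Theorem~\ref{thm:uncoded} shows that uncoded placement cannot exceed
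$137-\frac1{12}$ for any $D$. The gap is small, but it does not shrink with
the library, so an exact solution has to include the parity $a_d\oplus b_d$.


\section{A Joint Cache-Channel Code Built on Cycles}

In this section $K$ is arbitrary.

\subsection{Decoding or skipping interference}

The delivery code combines piggybacking~\cite{TW,Tuncel} with rate splitting,
which was used for two receivers with message side information in~\cite{KS}.

\begin{proposition}\label{prop:streams}
Let the server hold binary strings $V_0,\ldots,V_K$. Suppose that, for each
receiver~$k$ and each $j\in\{0,\ldots,K\}\setminus\{k\}$, receiver~$k$ knows
all of $V_j$ except its first $nq_{jk}$ bits. Let $\beta>0$, and let
$\ell_1,\ldots,\ell_K$ be lines with
\begin{equation}\label{eq:streams}
q_{jk}\le\ell_j(c_k)\quad(j\notin\{0,k\}),\qquad\qquad
\ell_k(c_k)+\sum_{j\in\{0,\ldots,K\}\setminus\{k\}}q_{jk}\le\beta c_k
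\end{equation}
for all $k$. Assume that $\sum_j\tau_j\le\beta$, or that at most two slopes
$\tau_j$ are nonzero. Then, for every $\gamma>0$, there are codes with
$(1+\gamma)\beta n$ packets from which each receiver~$k$ recovers every $V_j$,
$j\ne k$, with error probability tending to zero as $n\to\infty$.
\end{proposition}

\begin{IEEEproof}
By~\eqref{eq:streams}, $\tau_j\le\beta$. Choose intervals
$\set{T}_j\subseteq[0,\beta]$ of lengths $\tau_j$. Make them disjoint if
$\sum_j\tau_j\le\beta$, and otherwise put the two nonempty ones at opposite
ends of $[0,\beta]$. In both cases,
\begin{equation}\label{eq:union}
\Big|\bigcup_{j\in J}\set{T}_j\Big|
=\min\Big\{\beta,\sum_{j\in J}\tau_j\Big\}\qquad\text{for every set }J.
\end{equation}
After scaling by $(1+\gamma)n$, regard these intervals as sets of packet
times.

For $j\ge1$, call the first $n\nu_j$ bits of $V_j$ its \emph{head} and the
remaining bits, if any, its \emph{tail}. All of $V_0$ is head. Packet $t$ is
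the image, under an independent uniformly random binary matrix, of all the
heads and of the tails of those $V_j$ with $t\in\set{T}_j$.

Receiver~$k$ discards the packets in $\set{T}_k$. The others give it linear
equations whose unknowns are the head of $V_k$ and its missing bits of the
other strings. By~\eqref{eq:streams} there are at most $nc_k(\beta-\tau_k)$
unknowns, and at most $nc_k\tau_j$ of them lie in the tail of $V_j$. Decoding
can fail only if some nonzero assignment of the unknowns is mapped to zero in
every packet that the receiver keeps. Sort these assignments into classes.
\begin{itemize}
\item Those with a nonzero head bit enter every packet outside $\set{T}_k$.
For this class put $\lambda=\beta-\tau_k$.
\item Those with zero heads, and with nonzero tails exactly for $j\in J$,
enter the packets in $\bigcup_{j\in J}\set{T}_j\setminus\set{T}_k$.
By~\eqref{eq:union}, applied to $J\cup\{k\}$, this set has length
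$\lambda=\min\{\beta-\tau_k,\sum_{j\in J}\tau_j\}$.
\end{itemize}
In each class the assignments are supported on at most $nc_k\lambda$ fixed
unknowns. So the class is empty if $\lambda=0$. If $\lambda>0$, then with
probability tending to one the receiver gets at least
$(1+\gamma/2)nc_k\lambda$ bits from the packets that the class enters. For a
fixed assignment in the class, these bits are independent and uniform. A union
bound gives a conditional failure probability of at most
$2^{-nc_k\lambda\gamma/2}$. There are finitely many classes and receivers, so
some choice of the matrices has vanishing error probability.
\end{IEEEproof}

\subsection{Caching along cycles}

\textit{Preliminaries:}
Let $\Gamma$ range over the directed cycles, of length $|\Gamma|\ge2$, in the
complete directed graph on the receivers. Given $(R,\bmm)$ and lines
$\ell_1,\ldots,\ell_K$, suppose that weights $z_\Gamma\ge0$ satisfy
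\begin{subequations}\label{eq:pack}
\begin{align}
\sum_{\Gamma\ni(j\to k)}z_\Gamma&\le\ell_j(c_k)
&&\text{for every arc }j\to k,\label{eq:arc}\\
z(k):=\sum_{\Gamma\ni k}z_\Gamma&\le r_k
&&\text{for every receiver }k,\label{eq:vertex}\\
\sum_\Gamma z_\Gamma&\ge e.\label{eq:total}
\end{align}
\end{subequations}

\textit{Caching phase:}
Split each message $W_d$ into three kinds of sub-message.
\begin{itemize}
\item For each cycle $\Gamma$ there is one of rate $(|\Gamma|-1)z_\Gamma$. Cut
it into $|\Gamma|-1$ equal strings, append their XOR, and assign the
$|\Gamma|$ strings to the arcs of $\Gamma$. A receiver on $\Gamma$ stores the
$|\Gamma|-2$ strings on the arcs that do not touch it. Every other receiver
stores the whole sub-message.
\item For each receiver~$k$ there is one of rate $r_k-z(k)$, stored by all
receivers except~$k$.
\item The remainder is stored by all receivers. Its rate is
$\sum_\Gamma z_\Gamma-e\ge0$, because
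$\sum_kz(k)=\sum_\Gamma|\Gamma|z_\Gamma$.
\end{itemize}
Receiver~$k$ stores rate $R-r_k\le m_k$ per message.

\textit{Delivery phase:}
For $j\ge1$, let $P_{jk}$ be the concatenation, over all cycles through the
arc $j\to k$, of the strings of $W_{d_k}$ assigned to that arc. It is known to
every receiver except $j$ and $k$. Let $P_{0k}$ be the sub-message of
$W_{d_k}$ of the second kind that receiver~$k$ lacks. Any $|\Gamma|-1$ strings
on a cycle determine the last one, so receiver~$k$ recovers $W_{d_k}$ from its
cache and the strings $P_{jk}$, $j\ne k$. Their rates $q_{jk}$ add up to
$r_k$. Put
\begin{equation*}
V_j:=\bigoplus_{k\ne j}P_{jk},\qquad j=0,\ldots,K.
\end{equation*}
Receiver $k\ne j$ knows every term of $V_j$ except $P_{jk}$. Hence it knows
$V_j$ beyond the first $nq_{jk}$ bits, and these bits give it $P_{jk}$.

\textit{Achievable rate-memory tuples:}
Proposition~\ref{prop:streams} with $\beta=1$ and $\gamma\to0$ now proves the
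following.

\begin{proposition}\label{prop:cycles}
Suppose that $\ell_k(c_k)\le s_k$ for all $k$, that \eqref{eq:pack} holds, and
that $\sum_j\tau_j\le1$ or at most two slopes are nonzero. Then
$(R,D\bmm)\in\set{C}$. If only cycles of length two have positive weight, then
$(R,D\bmm)\in\set{C}_{\mathrm{u}}$.
\end{proposition}

\textit{Discussion:}
Caching parities of a single message has been used in decentralised
caching~\cite{WU}, and cycle packings are a familiar tool in index
coding~\cite{YN}. Here the cycles shape the placement, and the channel sets
the arc capacities.

Two of the hypotheses are automatic when the spare capacities are small.
Suppose that $\ell_k(c_k)\le s_k$ for all $k$ and
\begin{equation}\label{eq:small}
s_1+\cdots+s_K\le c_1 .
\end{equation}
Then $\sum_j\tau_j\le\sum_js_j/c_j\le1$. Moreover
$\ell_j(c_k)\le s_j\max\{1,c_k/c_j\}\le s_jc_k/c_1$, so \eqref{eq:arc} gives
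$z(k)\le(c_1-s_k)c_k/c_1\le r_k$, which is~\eqref{eq:vertex}.


\section{Three Receivers}\label{sec:three}

\subsection{Result}

For lines $\ell_1,\ell_2,\ell_3$ and an ordering $(j,k,l)$ of the three
receivers, write
\begin{equation*}
\Sigma_{jkl}:=\ell_j(c_k)+\ell_j(c_l)+\ell_k(c_l).
\end{equation*}
Let $\set{P}$ be the set of nonnegative tuples $(R,\bmm)$ for which there are
lines such that, for all six orderings $(j,k,l)$,
\begin{subequations}\label{eq:P}
\begin{align}
r_j+\ell_j(c_j)&\le c_j,\label{eq:Pa}\\
\ell_j(c)&\ge r_{jk}+r_{123}\min\{1,c/c_l\}
\qquad\text{for }c\in\{c_k,c_3\},\label{eq:Pb}\\
\Sigma_{jkl}&\ge e.\label{eq:Pc}
\end{align}
\end{subequations}
Each $r_A$ is a maximum of two linear functions and appears on the smaller
side, so $\set{P}$ is a projection of a polyhedron and is itself a polyhedron.
Let $\mathsf{P}(\bmm)$ be the largest $R$ with $(R,\bmm)\in\set{P}$, and let
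$\mathsf{C}(\bM)$ be the largest $R$ with $(R,\bM)\in\set{C}$.

\begin{theorem}\label{thm:main}
Let $K=3$ and $D\ge3$. Then
\begin{equation*}
\Big(R,\frac{\bM}{D}\Big)\in\set{P}
\quad\Longrightarrow\quad(R,\bM)\in\set{C}
\quad\Longrightarrow\quad\Big(R,\frac{\bM}{D-2}\Big)\in\set{P}.
\end{equation*}
Consequently, for every $\bmm$,
\begin{equation}\label{eq:factor}
\mathsf{P}(\bmm)\le\mathsf{C}(D\bmm)\le\frac{D}{D-2}\,\mathsf{P}(\bmm),
\end{equation}
and $(R,D\bmm)\in\set{C}$ holds for all $D\ge 3$ if and only if
$(R,\bmm)\in\set{P}$.
\end{theorem}

\begin{IEEEproof}
The two implications are proved in Sections~\ref{sec:ach} and~\ref{sec:con}.
Multiplying $R$, $\bmm$ and the lines by $(D-2)/D$ preserves~\eqref{eq:P},
which gives~\eqref{eq:factor}. The last claim holds because $\set{P}$ is
closed.
\end{IEEEproof}

In Section~\ref{sec:example} we have $\ell_1(c_2)\le3(140-R)$,
$\ell_3(c_3)\le148-R$ and $e\ge2R-243$. So $\Sigma_{312}\ge e$ gives
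$R\le137$. For equal capacities, \eqref{eq:P} reduces to the uncoded-placement
formula in~\cite[Thm.~4]{IZY}. With $c_2=c_3=4c_1$, $m_2=0$ and $m_3\ge R$, it
reduces to $R\le\min\{\frac45c_1+m_1,\,2c_1+\frac12m_1,\,4c_1\}$, which
matches the two-receiver joint coding example in~\cite{TW}.

Two remarks will be used repeatedly. First, $r_{jk}\ge r_j+r_k-R$, so
\begin{equation}\label{eq:ebound}
e\le r_{jk}+r_l .
\end{equation}
Second, raising the values $\ell_j(c_k)$ can violate only~\eqref{eq:Pa}. We
may therefore take the lines to be \emph{normalised}: $\ell_j(c_j)=s_j$ for
each $j$, the line $\ell_1$ passes through the origin, and $\ell_3$ is
constant.

\subsection{Proof of achievability}\label{sec:ach}

Let $(R,\bmm)\in\set{P}$, with normalised lines. Then at most two slopes are
nonzero. Replacing $m_k$ by $\min\{m_k,R\}$ changes no $r_A$, so we assume
$m_k\le R$. Then $e=2R-m_1-m_2-m_3$.

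\textit{Case 1: $r_{123}=0$.}
We find weights for Proposition~\ref{prop:cycles}. If $e\le0$, take all
weights to be zero. Otherwise, write $z_{jk}$ for the weight of the two-cycle
on $\{j,k\}$, and start with $z_{jk}=r_{jk}$ and no other cycles.
Condition~\eqref{eq:arc} holds by~\eqref{eq:Pb}. The total weight is a sum of
zero, one, two or three of the numbers $R-m_j-m_k$. These sums have the forms
\begin{equation*}
0,\qquad e-(R-m_l),\qquad e-m_j,\qquad e-(m_1+m_2+m_3-R),
\end{equation*}
so the total is at most $e$.

Now raise each $z_{jk}$ continuously to $\min\{\ell_j(c_k),\ell_k(c_j)\}$.
After this, at most one arc between each pair has capacity left. If these arcs
contain no cycle, choose an ordering $(j,k,l)$ in which they all point
backwards. The forward arcs are then full, and the total weight is
$\Sigma_{jkl}$. Otherwise the arcs with capacity left form a directed
triangle. Raise its weight until one of its arcs is full, and label the
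triangle $j\to l\to k\to j$ with $j\to l$ full. The arcs $j\to k$ and
$k\to l$ were filled by two-cycles, so the total weight is again
$\Sigma_{jkl}$.

By~\eqref{eq:Pc}, the total weight equals $e$ at some moment of this process.
Stop there. Then \eqref{eq:arc} and~\eqref{eq:total} hold. The only cycle that
avoids receiver~$l$ is the two-cycle on $\{j,k\}$, so
$z(l)=e-z_{jk}\le e-r_{jk}\le r_l$ by~\eqref{eq:ebound}. This
is~\eqref{eq:vertex}.

\textit{Case 2: $p:=r_{123}>0$.}
Split $W_d$ into $W_d^{(1)},W_d^{(2)},W_d^{(3)},W_d^{(\mathrm{u})}$, of rates
$m_1,m_2,m_3,p$. Receiver~$k$ stores $W_d^{(k)}$ for every $d$. Here
$r_{jk}=m_l+p$ and $r_l=m_j+m_k+p$.

Send $W_{d_3}^{(\mathrm{u})}$ to receiver~3 with a point-to-point code, using
a fraction $p/c_3$ of the time. Conditions \eqref{eq:Pa} and~\eqref{eq:Pb}
give $3p\le c_3$, so the remaining fraction $\beta=1-p/c_3$ is positive. In
it, apply Proposition~\ref{prop:streams} with $V_0$ empty and
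\begin{equation*}
V_1=\big(W_{d_2}^{(\mathrm{u})},\,W_{d_2}^{(3)}\oplus W_{d_3}^{(2)}\big),\qquad
V_2=\big(W_{d_1}^{(\mathrm{u})},\,W_{d_1}^{(3)}\oplus W_{d_3}^{(1)}\big),\qquad
V_3=W_{d_1}^{(2)}\oplus W_{d_2}^{(1)} .
\end{equation*}
Receiver~$k$ obtains $W_{d_k}$ from its cache and the two strings other than
$V_k$. The unknown prefixes have rates
\begin{equation*}
q_{12}=q_{21}=r_{12},\quad q_{13}=r_{13},\quad q_{23}=r_{23},\quad
q_{31}=m_2,\quad q_{32}=m_1 .
\end{equation*}
Their sums at receivers $1$, $2$ and $3$ are $r_1$, $r_2$ and $r_3+p$.

It remains to find lines that satisfy~\eqref{eq:streams}. For
$\{j,k\}=\{1,2\}$, put $\tilde\ell_j(c)=\ell_j(c)-pc/c_3$.
By~\eqref{eq:Pa} and~\eqref{eq:Pb},
\begin{equation*}
r_j+\tilde\ell_j(c_j)\le\beta c_j,\qquad
\tilde\ell_j(c_k)\ge r_{12},\qquad
\tilde\ell_j(c_3)\ge\max\{r_{12},r_{j3}\}.
\end{equation*}
If $\tilde\ell_j$ has negative slope, replace it by the constant
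$\tilde\ell_j(c_3)$, which preserves all three inequalities. Let
$\tilde\ell_3$ be the constant $\ell_3(c_3)-2p$. It is at least
$\max\{m_1,m_2\}$ by~\eqref{eq:Pb}, and
$r_3+p+\tilde\ell_3\le c_3-p=\beta c_3$ by~\eqref{eq:Pa}. Hence
$(R,D\bmm)\in\set{C}_{\mathrm{u}}\subseteq\set{C}$.

\subsection{Proof of converse}\label{sec:con}

We prove three lemmas for general $K$. Put $N=D-K+1$, and compute $r_A$ and
$e$ with $\bmm=\bM/N$. Fix a code of length $n$ with error probability at most
$\epsilon$, and let $\eta=1/n+\epsilon R$.

Let $U=(U_1,\ldots,U_n)$ be i.i.d.\ uniform on $[0,F]$ and independent of the
library. For $c\in[0,F]$, let $Y_\bd(c)$ be the packet sequence for demand
$\bd$ with packet $t$ erased when $U_t>c$. All entropies and mutual
informations below are conditioned on $U$. The sequence $Y_\bd(c_k)$ has the
same joint law with the library as the output of receiver~$k$. Fano's
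inequality therefore gives
\begin{equation}\label{eq:fano}
H\big(W_{d_k}\,\big|\,Y_\bd(c),Z_k\big)\le n\eta\qquad\text{for }c\ge c_k .
\end{equation}
For a set $A$ of receivers, write $Z_A=(Z_k)_{k\in A}$ and
$W_{\bd,A}=(W_{d_k})_{k\in A}$. Define
\begin{equation*}
f_A(c):=\frac1n\,\mathbb{E}_\bd\,H\big(Y_\bd(c)\,\big|\,Z_A,W_{\bd,A}\big),
\end{equation*}
where $\mathbb{E}_\bd$ is the average over demands with distinct entries.

The first lemma is a standard property of erasure channels; see, for
example,~\cite{AKB}.

\begin{lemma}\label{lem:concave}
Each $f_A$ is a polynomial that is nondecreasing and concave on $[0,F]$, with
$0\le f_A(c)\le c$ there.
\end{lemma}

\begin{IEEEproof}
Fix $\bd$ and write $G=(Z_A,W_{\bd,A})$. Let $B$ contain each time $t$
independently with probability $c/F$. Then
$H(Y_\bd(c)|G)=\mathbb{E}_BH(X_{\bd,B}|G)$, which is a polynomial in $c$ that
vanishes at zero. Its derivative is
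\begin{equation*}
\frac1F\sum_{t=1}^n\mathbb{E}_B\,
H\big(X_{\bd,t}\,\big|\,X_{\bd,B\setminus\{t\}},G\big).
\end{equation*}
This lies in $[0,n]$. It is nonincreasing in $c$, because $B=\{t:U_t\le c\}$
grows with $c$.
\end{IEEEproof}

The second lemma is the usual step in caching converses~\cite{SWY,YMA}. We use
it at every level $c\ge c_k$, and not only in the order of channel strength.

\begin{lemma}\label{lem:step}
If $k\notin A$ and $c\ge c_k$, then
$f_A(c)\ge r_{A\cup\{k\}}+f_{A\cup\{k\}}(c)-\eta$.
\end{lemma}

\begin{IEEEproof}
Let $A'=A\cup\{k\}$. Conditioning on $Z_k$ and using~\eqref{eq:fano},
\begin{align}
H\big(Y_\bd(c)\big|Z_A,W_{\bd,A}\big)
&\ge I\big(W_{d_k};Y_\bd(c)\big|Z_{A'},W_{\bd,A}\big)
+H\big(Y_\bd(c)\big|Z_{A'},W_{\bd,A'}\big)\nonumber\\
&\ge H\big(W_{d_k}\big|Z_{A'},W_{\bd,A}\big)-n\eta
+H\big(Y_\bd(c)\big|Z_{A'},W_{\bd,A'}\big).\label{eq:step}
\end{align}
Fix all demands except $d_k$. Then $d_k$ ranges over a set $S$ of $N$ indices,
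and
\begin{equation*}
\sum_{d\in S}H\big(W_d\big|Z_{A'},W_{\bd,A}\big)
\ge H\big(W_S\big|Z_{A'},W_{\bd,A}\big)
\ge n\Big(NR-\sum_{i\in A'}M_i\Big)^+=Nn\,r_{A'} .
\end{equation*}
Averaging~\eqref{eq:step} over $\bd$ proves the lemma.
\end{IEEEproof}

The third lemma couples the curves of different receivers. As in the second
converse of~\cite{YMA}, we hold some demands fixed and let the others run
through the library.

\begin{lemma}\label{lem:order}
For every linear order $\prec$ of the receivers,
$\sum_{j\prec k}f_j(c_k)\ge e-K\eta$, where the sum is over all pairs
$j\prec k$.
\end{lemma}

\begin{IEEEproof}
Fix a list $\mathbf{b}$ of $K-1$ distinct indices. Let $G$ denote the messages
in this list, and let $S$ be the set of the other $N$ indices. For $d\in S$,
let $\bd(k,d)$ be the demand obtained by inserting $d$ into $\mathbf{b}$ at
position $k$. Put
\begin{equation*}
T_k:=\big(Y_{\bd(k,d)}(c_k)\big)_{d\in S}.
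\end{equation*}
Given $G$ and $U$, every $T_k$ is a function of $W_S$. Therefore
\begin{align}
NnR&\ge H(T_1,\ldots,T_K|G)
=\sum_jH\big(T_j\big|(T_k)_{k\succ j},G\big)\nonumber\\
&\ge\sum_jH\big(T_j\big|(T_k)_{k\succ j},Z_j,G\big)\nonumber\\
&\ge\sum_jH(T_j|Z_j,G)-\sum_{j\prec k}H(T_k|Z_j,G).\label{eq:sweep}
\end{align}
Applying~\eqref{eq:fano} once for each $d\in S$ gives
\begin{equation*}
H(T_j|Z_j,G)\ge H(W_S|Z_j,G)-H(W_S|T_j,Z_j,G)\ge Nn(r_j-\eta).
\end{equation*}
For $j\ne k$, the message that receiver~$j$ wants under $\bd(k,d)$ is part of
$G$. Hence
\begin{equation*}
H(T_k|Z_j,G)\le\sum_{d\in S}
H\big(Y_{\bd(k,d)}(c_k)\,\big|\,Z_j,W_{\bd(k,d),\{j\}}\big).
\end{equation*}
For fixed $k$, as $\mathbf{b}$ and $d$ vary, $\bd(k,d)$ runs exactly once
through the demands with distinct entries. So the right-hand side has average
$Nnf_j(c_k)$ over $\mathbf{b}$. Average~\eqref{eq:sweep} over $\mathbf{b}$ and
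divide by $Nn$.
\end{IEEEproof}

Now let $K=3$, and let $\ell_j$ be the tangent to $f_j$ at $c_j$. By
Lemma~\ref{lem:concave}, $\ell_j\ge f_j$ on $[0,F]$, and $\ell_j$ has
nonnegative slope and intercept. Lemma~\ref{lem:step} with $A=\emptyset$ gives
\begin{equation*}
c_j\ge f_\emptyset(c_j)\ge r_j+\ell_j(c_j)-\eta .
\end{equation*}
For $c\ge c_k$, Lemmas~\ref{lem:concave} and~\ref{lem:step} give
\begin{align*}
\ell_j(c)\ge f_j(c)&\ge r_{jk}+f_{jk}(c)-\eta\\
&\ge r_{jk}+\min\{1,c/c_l\}f_{jk}(c_l)-\eta
\ge r_{jk}+r_{123}\min\{1,c/c_l\}-2\eta .
\end{align*}
Lemma~\ref{lem:order} gives $\Sigma_{jkl}\ge e-3\eta$. The coefficients of the
lines are bounded, since $\ell_j(c_j)\le c_j$. Let $\epsilon\to0$ along a
subsequence on which they converge. The limiting lines satisfy~\eqref{eq:P}.
As $\set{P}$ is closed, this proves the second implication in
Theorem~\ref{thm:main}.


\section{Uncoded Placement}

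\subsection{Result}

Define $\set{P}_{\mathrm{u}}\subseteq\set{P}$ by replacing~\eqref{eq:Pc} with
the stronger condition
\begin{equation}\label{eq:Pu}
\sum_{1\le j<k\le3}\min\{\ell_j(c_k),\ell_k(c_j)\}\ge e .
\end{equation}

\begin{theorem}\label{thm:uncoded}
Let $K=3$ and $D\ge3$. Then $(R,\bM)\in\set{C}_{\mathrm{u}}$ if and only if
$(R,\bM/D)\in\set{P}_{\mathrm{u}}$. Moreover, $\set{P}_{\mathrm{u}}=\set{P}$
if and only if
\begin{equation}\label{eq:criterion}
\delta_1=\delta_2,\qquad\text{or}\qquad\delta_2=\delta_3,
\qquad\text{or}\qquad\delta_1+\delta_3=2\delta_2 .
\end{equation}
\end{theorem}

\subsection{Proof of the characterisation}

Under~\eqref{eq:Pu}, the process in Case~1 of Section~\ref{sec:ach} reaches
weight $e$ using two-cycles only. The placement in Case~2 is always uncoded.
This proves achievability.

For the converse, compute $r_A$ with $\bmm=\bM/D$. Let $nD\rho_A$ be the
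number of library bits stored by no receiver in $A$, so that $\rho_A\ge r_A$.
The first term in the last line of~\eqref{eq:step} now has average exactly
$n\rho_{A'}$. Thus Lemma~\ref{lem:step} holds with $\rho$ in place of $r$.
This gives \eqref{eq:Pa} and~\eqref{eq:Pb} as before, and it also gives
$\min\{\ell_j(c_k),\ell_k(c_j)\}\ge\rho_{jk}-\eta$. Bonferroni's inequality
for the three sets of missing bits reads
$R\ge\sum_k\rho_k-\sum_{j<k}\rho_{jk}$, and \eqref{eq:Pu} follows in the
limit.

\subsection{Proof that \eqref{eq:criterion} is sufficient}\label{sec:suff}

Take a point of $\set{P}$ with normalised lines. If $r_{123}>0$, it is
achieved with uncoded placement and so lies in $\set{P}_{\mathrm{u}}$. Assume
$r_{123}=0$. Then \eqref{eq:Pb} says only that each minimum in~\eqref{eq:Pu}
is at least the corresponding $r_{jk}$.

Suppose first that the capacities take at most two values. Keeping each
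$\ell_j(c_j)$ fixed, make the lines of the weakest receivers pass through the
origin and make all other lines constant. No $\ell_j(c_k)$ decreases, and now
\begin{equation}\label{eq:twolevel}
\ell_j(c_k)=\frac{\ell_j(c_j)}{c_j}\max\{c_j,c_k\}.
\end{equation}
Order the receivers by increasing $\ell_j(c_j)/c_j$. Every minimum
in~\eqref{eq:Pu} is attained on the forward arc, so \eqref{eq:Pc}
implies~\eqref{eq:Pu}.

Suppose next that $c_1<c_2<c_3$ and $c_1+c_3=2c_2$. Write
\begin{equation}\label{eq:xyuw}
x=\ell_1(c_2),\qquad y=\ell_1(c_3)=xc_3/c_2,\qquad
u=\ell_2(c_1),\qquad w=\ell_2(c_3).
\end{equation}
The left-hand side of~\eqref{eq:Pu} is
$\min\{x,u\}+\min\{y,s_3\}+\min\{w,s_3\}$. It equals some $\Sigma_{jkl}$, and
we are done, unless the three minima are attained strictly on the arcs of a
directed triangle. In that case we rotate $\ell_2$ about the point
$(c_2,s_2)$. This keeps $u+w$ fixed, and so it keeps $\Sigma_{231}$,
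$\Sigma_{312}$, $\Sigma_{132}$ and $\Sigma_{213}$ fixed. The slope and
intercept stay nonnegative as long as $u\le w\le uc_3/c_1$. There are two
triangles.
\begin{itemize}
\item Suppose $x<u$ and $w<s_3<y$. Increase the slope until $u=x$ or $w=s_3$.
Throughout, $w<y\le uc_3/c_1$. The sum of the minima ends at $\Sigma_{231}$ or
$\Sigma_{312}$ respectively.
\item Suppose $u<x$ and $y<s_3<w$. Decrease the slope until $u=x$ or $w=s_3$.
Throughout, $u\le x\le y<w$. The sum of the minima ends at $\Sigma_{132}$ or
$\Sigma_{213}$ respectively.
\end{itemize}
No minimum decreases, so \eqref{eq:Pb} still holds, and now \eqref{eq:Pu}
holds too.

\subsection{Proof that \eqref{eq:criterion} is necessary}

If \eqref{eq:criterion} fails, then $c_1<c_2<c_3$ and
$\kappa:=(c_3-c_2)/(c_2-c_1)\ne1$. We choose lines and cycle weights first,
and then a point $(R,\bmm)$ to match them. Let $\ell_1$ pass through the
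origin with positive slope, and define $x<y$ as in~\eqref{eq:xyuw}.
\begin{itemize}
\item If $\kappa<1$, put $\zeta=(y-x)/3$, $\ell_2\equiv x+\zeta$ and
$\ell_3\equiv x+2\zeta$. Give the two-cycles weights
$(z_{12},z_{23},z_{13})=(x,x+\zeta,x+2\zeta)$, and give the triangle
$2\to1\to3\to2$ weight $\zeta$. The total weight is $3x+4\zeta$.
\item If $\kappa>1$, let $\ell_2(c_1)=x-\zeta$, $\ell_2(c_3)=y+2\zeta$ and
$\ell_3\equiv y+\zeta$. Since $x/c_1>y/c_3$, the intercept of $\ell_2$ is
positive for small $\zeta>0$. Give the two-cycles weights
$(z_{12},z_{23},z_{13})=(x-\zeta,y+\zeta,y)$, and give the triangle
$1\to2\to3\to1$ weight $\zeta$. The total weight is $x+2y+\zeta$.
\end{itemize}
In both cases \eqref{eq:arc} holds with equality on all six arcs. Put
$s_k=\ell_k(c_k)$, and scale the lines and weights down until
\eqref{eq:small} holds. Set $r_k=c_k-s_k$,
$R=\sum_kr_k-\sum_\Gamma z_\Gamma$ and $m_k=R-r_k$. Then \eqref{eq:vertex}
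holds, and $e$ is the total weight. Each $m_k$ is nonnegative
by~\eqref{eq:vertex}, since every cycle visits a receiver other than~$k$.
Proposition~\ref{prop:cycles} applies for every $D$, so $(R,\bmm)\in\set{P}$
by Theorem~\ref{thm:main}.

Let $\hat\ell_1,\hat\ell_2,\hat\ell_3$ be any lines that satisfy~\eqref{eq:Pa}
at this point. Then
\begin{equation*}
\hat\ell_1(c_2)\le x,\qquad\hat\ell_1(c_3)\le y,\qquad
\hat\ell_3(c_1)\le\hat\ell_3(c_2)\le s_3,\qquad
\kappa\hat\ell_2(c_1)+\hat\ell_2(c_3)\le\kappa\ell_2(c_1)+\ell_2(c_3),
\end{equation*}
where the last inequality uses $\kappa c_1+c_3=(1+\kappa)c_2$. A minimum of two
numbers is at most any convex combination of them. If $\kappa<1$, the
left-hand side of~\eqref{eq:Pu} is therefore at most
\begin{equation}\label{eq:kappa}
(1-\kappa)\hat\ell_1(c_2)+\kappa\hat\ell_2(c_1)+\hat\ell_2(c_3)+\hat\ell_3(c_1)
\le3x+(3+\kappa)\zeta<e .
\end{equation}
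If $\kappa>1$, it is at most
\begin{equation*}
\hat\ell_2(c_1)+\frac1\kappa\hat\ell_2(c_3)
+\Big(1-\frac1\kappa\Big)\hat\ell_3(c_2)+\hat\ell_1(c_3)
\le x+2y+\frac\zeta\kappa<e .
\end{equation*}
Hence $(R,\bmm)\notin\set{P}_{\mathrm{u}}$, and Theorem~\ref{thm:uncoded} is
proved.

The example in Section~\ref{sec:example} has $\kappa=1/2$, $x=9$ and
$\zeta=1$. At its cache sizes and a general rate $R$, the left-hand side
of~\eqref{eq:kappa} is at most $\frac32(140-R)+\frac32(147-R)+(148-R)$. This
must be at least $2R-243$, which gives $R\le137-\frac1{12}$.


\section{Cache Assignment}

\subsection{Result}

\begin{theorem}\label{thm:assign}
Let $K=3$. For every budget $m\ge0$, the maximum of the large-library rate
$\mathsf{P}(\bmm)$ subject to $m_1+m_2+m_3\le m$ is attained at some $\bmm$
with $m_1\ge m_2\ge m_3$.
\end{theorem}

\subsection{Proof}

Let $R$ be the maximum. Among all $\bmm\in[0,R]^3$ within the budget with
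$(R,\bmm)\in\set{P}$, take one that minimises $\sum_km_k^2$. Suppose that
$\Delta:=(m_{i+1}-m_i)/2>0$ for some $i$. We show that replacing $m_i$ and
$m_{i+1}$ by their average keeps the point in $\set{P}$, which is a
contradiction.

Start from normalised lines. Their slopes are at most one, by~\eqref{eq:Pa}.
Primes denote quantities after averaging. The values $e$, $r_{123}$ and
$r_{\{i,i+1\}}$ do not change. In both cases below, the new lines
satisfy~\eqref{eq:Pa} with equality.

\textit{Case $i=2$:}
Keep $\ell_1$, and put $\ell_2'=\ell_2+\Delta$ and $\ell_3'=\ell_3-\Delta$.
The constant $\ell_3'$ equals $\ell_2'(c_2)+c_3-c_2$, so
\begin{equation}\label{eq:l3}
\ell_3'\ge\ell_2'(c_3),\qquad
\ell_3'\ge\ell_2'(c_1)+\ell_1(c_3)-\ell_1(c_2).
\end{equation}
We have $r_{13}'=r_{12}'\le r_{12}$. Condition~\eqref{eq:Pb} therefore
persists, because $\ell_1(c_3)\ge r_{12}+r_{123}$ and
$\ell_3'\ge\ell_2(c_3)\ge\max\{r_{12},r_{23}\}+r_{123}$. The sums
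$\Sigma_{123}$, $\Sigma_{213}$ and $\Sigma_{231}$ do not decrease.
By~\eqref{eq:l3}, $\Sigma'_{132}\ge\Sigma'_{123}$,
$\Sigma'_{312}\ge\Sigma'_{213}$ and $\Sigma'_{321}\ge\Sigma'_{231}$. So
\eqref{eq:Pc} persists.

\textit{Case $i=1$:}
Put $r=r_1'=r_2'$ and
\begin{equation*}
\tau=1-r/c_1,\qquad\sigma=1-r/c_2,\qquad
\theta=\max\big\{\tau,\min\{\sigma,1-\tau\}\big\}\in[\tau,\sigma].
\end{equation*}
Keep $\ell_3$, and put $\ell_1'(c)=\tau c=\ell_1(c)+\Delta c/c_1$ and
$\ell_2'(c)=\sigma c_2+\theta(c-c_2)$. Then
\begin{equation*}
\ell_2'(c_3)\ge\ell_1'(c_3),\qquad
\ell_2'(c_1)=\tau c_1+(1-\theta)(c_2-c_1).
\end{equation*}
If $\tau\le1/2$, then $\theta\le1-\tau$, and so
$\ell_2'(c_1)\ge\ell_1'(c_2)$. If $\tau>1/2$, then $\theta=\tau$ and
$(1-\theta)c_1=r\ge r_{12}$, and so
\begin{equation*}
\ell_2'(c_1)\ge r,\qquad
\ell_2'(c_1)\ge\frac{c_1}{c_2}\,\ell_1'(c_2)
+\Big(1-\frac{c_1}{c_2}\Big)r_{12}.
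\end{equation*}
Since $\ell_1'(c_2)\ge r_{12}+r_{123}c_2/c_3$, both alternatives give
$\ell_2'(c_1)\ge r_{12}+r_{123}c_1/c_3$. The other instances of~\eqref{eq:Pb}
persist because $r_{23}'=r_{13}'\le r_{13}$, $\ell_1'\ge\ell_1$,
$\ell_2'(c_3)\ge\ell_1(c_3)\ge\max\{r_{12},r_{13}\}+r_{123}$ and
$\ell_3\ge r_{13}+r_{123}$.

It remains to check~\eqref{eq:Pc}. The sums $\Sigma_{132}$ and $\Sigma_{312}$
do not decrease. If $\theta=\sigma$, then
$\ell_2'(c_3)\ge\ell_2(c_3)-\Delta c_3/c_2$, while $\ell_1(c_3)$ grows by
$\Delta c_3/c_1$, so $\Sigma_{123}$ does not decrease. If $\theta<\sigma$,
then $\theta\ge1-\tau$, so $\ell_1'(c_3)+\ell_2'(c_3)\ge c_3\ge r_3$ and
$\Sigma'_{123}\ge r_{12}+r_3\ge e$ by~\eqref{eq:ebound}.

Finally, take an ordering in which $2$ precedes $1$. If $\tau\le1/2$, its sum
is at least that of the ordering with $1$ and $2$ exchanged. If $\tau>1/2$,
its sum is at least $\ell_2'(c_1)+r_{23}'\ge r_1'+r_{23}'\ge e$. This
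completes the proof.


\section{More than Three Receivers}

\subsection{Result}

For general $K$, let $\set{Q}$ be the polyhedron of nonnegative tuples
$(R,\bmm)$ for which there are lines with
\begin{equation*}
\ell_k(c_k)\le s_k\quad\text{for every }k,\qquad\qquad
\sum_{j\prec k}\ell_j(c_k)\ge e\quad\text{for every linear order }\prec .
\end{equation*}
The conditions $s_k\ge0$ describe the region for a single common
demand~\cite{TW}. Condition~\eqref{eq:small} says that every receiver is close
to that limit.

\begin{theorem}\label{thm:many}
Let $D\ge K$.
\begin{enumerate}
\item If $(R,\bM)\in\set{C}$, then $(R,\bM/(D-K+1))\in\set{Q}$.
\item Suppose that $K\le5$, or that the erasure probabilities take at most two
values. Let $(R,\bmm)$ satisfy~\eqref{eq:small}. Then $(R,D\bmm)\in\set{C}$
for all $D\ge K$ if and only if $(R,\bmm)\in\set{Q}$.
\end{enumerate}
\end{theorem}

\subsection{Proof}

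Part~1 follows from Lemmas~\ref{lem:concave}--\ref{lem:order} by taking
tangents, as in Section~\ref{sec:con}. Letting $D\to\infty$ gives the ``only
if'' half of Part~2. For the ``if'' half, Proposition~\ref{prop:cycles} and
the discussion after it show that we need only weights satisfying
\eqref{eq:arc} and~\eqref{eq:total}.

If there are at most two erasure probabilities, modify the lines as in
Section~\ref{sec:suff} so that \eqref{eq:twolevel} holds. Give each two-cycle
the weight $\min\{\ell_j(c_k),\ell_k(c_j)\}$. The total is
$\sum_{j\prec k}\ell_j(c_k)\ge e$, where $\prec$ orders the receivers by
increasing $\ell_j(c_j)/c_j$.

Now let $K\le5$. By linear programming duality, the largest total weight
allowed by~\eqref{eq:arc} is the minimum of $\sum_{j\ne k}\xi_{jk}\ell_j(c_k)$
over arc lengths $\xi_{jk}\ge0$ that give every directed cycle length at least
one. Take a minimiser $\xi$, and lower its coordinates until every arc of
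positive length lies on a cycle of length exactly one. In particular,
$\xi_{jk}\le1$. Suppose $\xi_{jk}+\xi_{kj}>1$. Then both arcs have positive
length and lie on such cycles. Deleting each arc from its cycle and joining
the two remaining paths gives a closed walk of length
$2-\xi_{jk}-\xi_{kj}<1$, which is impossible. Hence, for all distinct $j,k,l$,
\begin{equation*}
\xi_{jk}\ge0,\qquad\xi_{jk}+\xi_{kj}=1,\qquad\xi_{jk}+\xi_{kl}+\xi_{lj}\ge1 .
\end{equation*}
Dridi's theorem~\cite{Dridi} (see also~\cite{Fishburn}) states that, on at
most five elements, every such $\xi$ is a convex combination of the vectors
$(\mathbf{1}\{j\prec k\})_{j\ne k}$ of linear orders. The minimum is therefore
at least $e$, as required.


\end{document}
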